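# Sharp conditions for efficient estimation of genetic relatedness from cohorts of unequal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Qian, Shi, Yang and Zhou (2023) proved that a cross-fitted estimator of genetic covariance is asymptotically linear when both genetic values are learned faster than the fourth-root rate. We find the necessary and sufficient replacement for this requirement when all that is known is how well the genetic values can be approximated at each level of complexity. For any two cohort sizes and any overlap, the best possible second-order error is a sum, over levels, of products of two errors. One estimator attains it up to an absolute constant without knowing these errors. If the cohort sizes differ enough, root-$n$ inference is possible although neither genetic value can be estimated consistently. We also show that under partial overlap the variance obtained by Guo et al. can exceed the semiparametric efficiency bound by an arbitrarily large factor, and we attain the bound. Matching upper and lower bounds are given for genetic correlation.

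*Keywords:* Genetic covariance; Unequal sample sizes; Metric entropy; Minimax lower bound; Semiparametric efficiency.

## 1. Introduction

For traits $Y,Z$ and a genotype $X\in\mathbb R^p$, let $m(X)=E(Y\mid X)$ and $h(X)=E(Z\mid X)$ be the genetic values. The genetic covariance and correlation are
$$
I=\operatorname{cov}\{m(X),h(X)\},\qquad \rho=I/(B_yB_z)^{1/2},
$$
where $B_y=\operatorname{var}\{m(X)\}$ and $B_z=\operatorname{var}\{h(X)\}$. The traits are recorded in cohorts of sizes $N_y$ and $N_z$. These may overlap, and they are often very unequal, as when one trait comes from a biobank and the other from a small study.

Z. Guo et al. (2019) and Wang et al. (2021) estimate these quantities through high-dimensional regression models. Guo et al. (2023) allow arbitrary learners. Their main result, Theorem 2.3, gives an asymptotically linear estimator of $I$ when the $L_2$ errors of the two learners are $o(N_y^{-1/4})$ and $o(N_z^{-1/4})$.

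As in double machine learning (Chernozhukov et al., 2018), the remainder is bounded by the product of the two errors. This bound cannot be improved if only the errors are known (Balakrishnan et al., 2023), but knowledge of complexity helps. Hirshberg and Wager (2021) obtain efficiency from one Donsker class, and Bradic et al. (2019) show that one approximate sparsity index above $1/2$ is necessary and sufficient for the root-$n$ rate.

The closest results are recent ones for the partially linear model. Gu et al. (2026) and Gu (2026) reduce the remainder to a product of approximation errors plus a squared stochastic error, and Hu and Simchi-Levi (2026) determine the minimax risk for two learners. These three papers describe each learner at one level of complexity. All of these improvements concern a single sample, and their root-$n$ conclusions need one nuisance function to be learnable at the fourth-root rate.

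This paper treats the two-cohort problem, where that last requirement turns out to be unnecessary. Firstly, we construct an estimator whose second-order error is the quantity $R$ in (2.2), and we prove a matching lower bound for all approximation profiles, cohort sizes and overlaps. Secondly, we give root-$n$ confidence intervals that remain valid when neither genetic value can be learned. Thirdly, we show that the efficiency claim of Guo et al. (2023) generally fails under partial overlap, and we give a correction that reaches the bound. Fourthly, we find the sharp remainder for $\rho$.

Section 2 treats genetic covariance, Section 3 efficiency, and Section 4 genetic correlation. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Estimation for genetic covariance

Let $(X_i,Y_i,Z_i)$, $i\in\mathcal D=\{1,\dots,N\}$, be independent with law $P$, which may depend on $N$. Every $X_i$ is recorded. The trait $Y_i$ is recorded for $i\in\mathcal D_y$ and $Z_i$ for $i\in\mathcal D_z$, two fixed nonempty sets with union $\mathcal D$. Put $\mathcal D_0=\mathcal D_y\cap\mathcal D_z$, $N_0=|\mathcal D_0|$ and $N_*=\min(N_y,N_z)$. We take $N_0,N_y,N_z$ to be multiples of three, which costs at most six individuals. All limits are as $N_*\to\infty$.

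Define
$$
\epsilon^*=(Y-m)(h-EZ),\qquad \eta^*=(Z-h)(m-EY),\qquad \xi^*=(m-EY)(h-EZ)-I,
$$
$$
L=\frac1{N_y}\sum_{i\in\mathcal D_y}\epsilon_i^*+\frac1{N_z}\sum_{i\in\mathcal D_z}\eta_i^*+\frac1N\sum_{i\in\mathcal D}\xi_i^*,\qquad \sigma^2=\operatorname{var}(L).
$$
The theorem of Guo et al. (2023) states that their estimator $\check I$ satisfies
$$
\check I-I=L+o_p(N_*^{-1/2}). \tag{2.1}
$$

**Condition 2.1.** $E(Y^2\mid X)\le1$ and $E(Z^2\mid X)\le1$.

Any known bound can be rescaled to one. The condition covers binary traits and heavy-tailed errors. Unlike the moment condition of Guo et al., it makes the genetic values bounded.

Split $\mathcal D$ into folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each containing a third of $\mathcal D_0$, of $\mathcal D_y$ and of $\mathcal D_z$. Write $\mathcal D_{ky}=\mathcal D_k\cap\mathcal D_y$, $\mathcal D_{kz}=\mathcal D_k\cap\mathcal D_z$ and $(n,n_y,n_z)=(N,N_y,N_z)/3$. Set
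$$
\langle f,g\rangle=\frac1n\sum_{i\in\mathcal D_3}f(X_i)g(X_i),\qquad \|g\|^2=\langle g,g\rangle,\qquad \|g\|_+^2=\frac1{2n}\sum_{i\in\mathcal D_2\cup\mathcal D_3}g(X_i)^2 .
$$

A *library* is a sequence $\{0,1\}\subset F_0\subset F_1\subset\cdots$ of sets of $[-1,1]$-valued functions with $\log|F_j|\le2^{j+2}$. It may depend measurably on the data in $\mathcal D_1$ and on the unordered genotypes in $\mathcal D_2\cup\mathcal D_3$.

**Condition 2.2.** For nonincreasing sequences $(a_j)$ and $(b_j)$ in $[0,1]$ and all $j\ge0$,
$$
E\min_{f\in F_j}\|m-f\|_+^2\le a_j^2,\qquad E\min_{f\in F_j}\|h-f\|_+^2\le b_j^2 .
$$

The estimator will not use these sequences. If $F_0$ contains machine learning fits $\hat m,\hat h$, trained on $\mathcal D_1$ and truncated to $[-1,1]$, then $a_0$ and $b_0$ can be taken no larger than their root mean squared errors.

Function classes can be added as well. Say that a class has *profile* $(a_j)$ if, for every $j$ and every finitely supported probability $Q$, it is covered by $2^{2^j}$ balls of $L_2(Q)$-radius $a_j$. Suppose that $m$ and $h$ lie in known classes with profiles $(a_j)$ and $(b_j)$. Condition 2.2 then holds if $F_j$ contains the centres of their best $\|\cdot\|_+$-covers at levels $0,\dots,j$.

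Let $j_y=\min\{j\ge0:a_j^2\le2^j/N_y\}$ and $\delta_y=(2^{j_y}/N_y)^{1/2}$. Define $j_z,\delta_z$ in the same way from $(b_j)$ and $N_z$. Thus $\delta_y$ and $\delta_z$ are the usual learning rates. With $J=\max(j_y,j_z)$, put
$$
R=\sum_{0\le j<J}\min\Big\{a_j,\sqrt{2^j/N_y}\Big\}\,\min\Big\{b_j,\sqrt{2^j/N_z}\Big\}. \tag{2.2}
$$
The product $\delta_y\delta_z$ pairs the worst level for one trait with the worst level for the other. In $R$, only errors at the same level are multiplied.

The estimator has three steps. Let $[t]_\tau$ denote the truncation of $t$ to $[-\tau,\tau]$, and let $j$ run from $j_0=\lceil\log_2\log N_*\rceil$ to $\lceil\log_2N\rceil$.

*Step 1.* For each $j$ and each difference $g=f-f'$ with $f,f'\in F_j$, compute
$$
T^y_{j,g}=\frac1{n_y}\sum_{i\in\mathcal D_{2y}}[Y_ig(X_i)]_\tau,\qquad \tau=\|g\|_+\sqrt{n_y/2^j}.
$$
Let $C_y$ be the polytope of functions $w$ on the genotypes occurring in $\mathcal D_3$ such that
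$$
|\langle w,g\rangle-T^y_{j,g}|\le24\|g\|_+\sqrt{2^j/n_y}\ \text{ for all }(j,g),\qquad \max|w|\le2\sqrt{n/n_y}. \tag{2.3}
$$

*Step 2.* Choose $\hat\jmath$ and $\bar m\in F_{\hat\jmath}$ to minimize $\min_{w\in C_y}\|f-w\|+\sqrt{2^j/n_y}$ over $j$ and $f\in F_j$. Let $\tilde m$ be the projection of $\bar m$ on $C_y$. If $C_y$ is empty, set $\bar m=\tilde m=0$. Obtain $\bar h,\tilde h$ from $Z$ in the same way.

*Step 3.* Let $\mathbb P_y,\mathbb P_z,\mathbb P_3$ denote averages over $\mathcal D_{3y},\mathcal D_{3z},\mathcal D_3$, and write $w^c=w-\mathbb P_3w$. Put
$$
I_n=\mathbb P_y\{(Y-\bar m)\tilde h^c\}+\mathbb P_z\{(Z-\bar h)\tilde m^c\}+\langle\bar m,\tilde h^c\rangle+\langle\bar h,\tilde m^c\rangle-\langle\tilde m^c,\tilde h^c\rangle. \tag{2.4}
$$
Let $\hat I$ be the average of $I_n$ over the three cyclic rotations of the folds.

The constraints (2.3) are balancing constraints, as in Hirshberg and Wager (2021). The idea of editing fitted values on the evaluation fold with moments from another fold appears in Gu (2026). We impose the constraints at all levels at once, which permits Dudley's chaining argument. Moreover, Steps 1 and 2 see the genotypes in $\mathcal D_3$ but not the cohort to which each belongs. Each trait is therefore balanced to the accuracy of its own cohort, while the small cohort remains a simple random sample of the balanced genotypes.

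**Theorem 2.1.** Under Conditions 2.1 and 2.2, there are an absolute constant $C$ and an event $\Omega$ with $\Pr(\Omega^c)\le C/N_*$ such that
$$
E\{|\hat I-I-L|\,1_\Omega\}\le C\Big(R+\frac{\delta_y+\delta_z}{\sqrt{N_*}}+\frac{\log N_*}{N_*}\Big).
$$
Consequently $E|[\hat I]_1-I|\le C(N_*^{-1/2}+R)$, and $\hat I$ satisfies (2.1) whenever
$$
\delta_y+\delta_z\to0\quad\text{and}\quad \sqrt{N_*}\,R\to0. \tag{2.5}
$$

**Remark 2.1.** For every $j\ge0$,
$$
R\le\frac{2^j-1}{\sqrt{N_yN_z}}+4a_jb_j. \tag{2.6}
$$
Indeed, the levels below $j$ give the first term. If $J=j_z>j$, the other levels contribute at most $a_j\sum_{i<J}\sqrt{2^i/N_z}\le4a_jb_{J-1}$, and the case $J=j_y$ is symmetric.

Taking $j=0$ gives the product rule, so the rate condition of Guo et al. (2023) implies (2.5). For $N_y=N_z$, the right side of (2.6) has the form of the bound of Gu (2026).

The next theorem shows that $R$ cannot be reduced.

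**Theorem 2.2.** Fix any $N_y,N_z,N_0$, any nonincreasing sequences $(a_j),(b_j)$ in $[0,1]$, and any functions $m_0,h_0$ of finitely many binary markers with $|m_0|,|h_0|\le1/4$. There is a finite family $\mathcal P$ of laws, with $X$ uniform on $\{-1,1\}^p$ and $Y,Z\in\{-1,1\}$, whose genetic values form classes that contain $m_0$ and $h_0$ and have profiles $(a_j)$ and $(b_j)$, such that every estimator $\check I$ satisfies
$$
\max_{P\in\mathcal P}\Pr(|\check I-I|\ge cR)\ge\frac25,\qquad
\max_{P\in\mathcal P}\Pr\Big(|\check I-I-L|\ge cR-C\frac{\delta_y+\delta_z}{\sqrt{N_*}}\Big)\ge\frac13 .
$$
Here $c,C>0$ are absolute constants.

Thus root-$N_*$ estimation is possible uniformly over all classes with the given profiles if and only if $\sqrt{N_*}R$ is bounded. When $\delta_y+\delta_z\to0$, the expansion (2.1) is uniformly attainable if and only if $\sqrt{N_*}R\to0$. The law of $X$ is known in Theorem 2.2, so a reference panel of further genotypes would not change these conclusions.

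**Example 2.1.** Let $a_j=2^{-j\gamma_y}$ and $b_j=2^{-j\gamma_z}$ with $0\le\gamma_y,\gamma_z<1/2$. Then $\delta_y\asymp N_y^{-\gamma_y/(2\gamma_y+1)}$, and similarly for $\delta_z$, so both rates are slower than the fourth-root rate. The terms of (2.2) grow geometrically, and hence
$$
R\asymp a_Jb_J\asymp\min\Big\{N_y^{-\frac{\gamma_y+\gamma_z}{2\gamma_y+1}},\ N_z^{-\frac{\gamma_y+\gamma_z}{2\gamma_z+1}}\Big\}.
$$
For positive exponents and $N_y\le N_z$, the expansion (2.1) is uniformly attainable exactly when
$$
N_z\gg N_y^{(2\gamma_z+1)/(2\gamma_y+2\gamma_z)}.
$$
For $(\gamma_y,\gamma_z)=(2/5,1/10)$ this reads $N_z\gg N_y^{6/5}$, whereas the product rule needs $N_z\gg N_y^{10/3}$.

There is also a gain for equal cohorts. If $\gamma_z=0<\gamma_y$, then $R\asymp N^{-\gamma_y}$, while the best single level in (2.6) gives $N^{-\gamma_y/(1+\gamma_y)}$.

**Example 2.2.** Suppose that $m$ is one of $2^d$ known functions and that $h$ is arbitrary. Then $a_j=1(2^j<d)$ and $b_j=1$. For $N_y\le N_z$ and $2\le d\le N_z$,
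$$
R\asymp\min\{1,\sqrt{d/N_y}\}\sqrt{d/N_z}.
$$
So $\sqrt{N_*}R\to0$ exactly when $d\ll\max(\sqrt{N_z},N_z/N_y)$. This includes the range $N_y\ll d\ll N_z/N_y$. There $\delta_y\asymp\delta_z\asymp1$, and in general neither genetic value has a uniformly consistent estimator.

We turn to confidence intervals. For individual $i$, use the rotation in which $i$ lies in the third fold, and put
$$
\hat\epsilon^*=(Y-\bar m)\bar h^c,\qquad \hat\eta^*=(Z-\bar h)\bar m^c,\qquad \hat\xi^*=\bar m^c\bar h^c-\hat I.
$$
Substitute these in the contribution of individual $i$ to $L$, and let $\hat\sigma^2$ be the sum of squares of the $N$ estimated contributions. Let $\hat s^2$ be the empirical variance of $(Y-\bar m)\tilde h^c$ over $\mathcal D_{3y}$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile.

**Theorem 2.3.** Suppose that Conditions 2.1 and 2.2 hold, $EY^4+EZ^4$ is bounded, and $\sqrt{N_*}R\to0$.

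(a) If $\delta_y+\delta_z\to0$ and $\liminf N_*\sigma^2>0$, then $\hat\sigma/\sigma\to_p1$ and $(\hat I-I)/\hat\sigma\to_dN(0,1)$.

(b) If $N_y/N_z\to0$, then $\hat s=O_p(1)$ and, for every fixed $\kappa>0$,
$$
\liminf\Pr\big\{|I_n-I|\le z_{\alpha/2}\max(\hat s,\kappa)/\sqrt{n_y}\big\}\ge1-\alpha .
$$
If also $\Pr(\hat s\ge\kappa)\to1$, then $\sqrt{n_y}(I_n-I)/\hat s\to_dN(0,1)$.

Part (b) asks for no consistency and covers the last range in Example 2.2. This possibility is special to unequal cohorts. If $N_y\asymp N_z$ and $j_y,j_z\ge1$, the term $j=\min(j_y,j_z)-1$ of (2.2) shows that $R\gtrsim\min(\delta_y,\delta_z)^2$.

## 3. Efficient estimation with overlapping samples

Guo et al. (2023) identify $\operatorname{var}(L)$ with the efficiency bound. Under partial overlap, however, an individual measured for only one trait carries information on the residual of the other, and $L$ ignores it. The general description of efficiency bounds under such missingness is due to Robins et al. (1994); see also Berrett (2024) and Xu et al. (2025). Part (a) of the theorem below specializes that theory to $I$. Part (b) shows that attaining the bound costs no further rate condition, whatever the ratio $N_y/N_z$.

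Let $N_0>0$, $q_y=N_0/N_y$ and $q_z=N_0/N_z$. Define $\phi(X,Y)$ and $\psi(X,Z)$ by
$$
\phi=E\{q_z\eta^*-(1-q_z)\psi\mid X,Y\},\qquad \psi=E\{q_y\epsilon^*-(1-q_y)\phi\mid X,Z\}. \tag{3.1}
$$
Substituting one equation in the other gives a contraction with factor $(1-q_y)(1-q_z)<1$, so there is a unique solution in $L_2$. Put
$$
A=\frac1{N_y}\sum_{i\in\mathcal D_y}\phi_i+\frac1{N_z}\sum_{i\in\mathcal D_z}\psi_i-\frac1{N_0}\sum_{i\in\mathcal D_0}(\phi_i+\psi_i). \tag{3.2}
$$

To estimate $A$, fix nested partitions of $\mathbb R^p$ that generate the Borel sets, the $k$th having at most $2^k$ cells. Let $X^{(k)}$ be the cell containing $X$. Let $Y^{(k)},Z^{(k)}$ be the traits rounded towards zero to the grid $2^{-k}\mathbb Z\cap[-2^k,2^k]$, and take $k=\lceil\log\log N_0\rceil$.

Let $\hat\phi,\hat\psi$ solve (3.1) with all quantities, including $\epsilon^*$ and $\eta^*$, computed under the empirical law of the discretized triples in $\mathcal D_0\cap\mathcal D_1$. Conditional means on empty cells are set to zero. Evaluate the three averages in (3.2) on $\mathcal D_3$ with $\hat\phi,\hat\psi$, and let $\hat A$ be the mean of the result over the three rotations.

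**Theorem 3.1.** Let $P$ be fixed, with $E(Y^2\mid X)$ and $E(Z^2\mid X)$ square integrable.

(a) The efficiency bound for $I$, that is, the supremum of the Cramér–Rao bounds over the submodels $dP_t=(1+tb)\,dP$ with $b$ bounded and centred, is
$$
V=\operatorname{var}(L+A)=\sigma^2-\operatorname{var}(A).
$$
It equals $\sigma^2$ if and only if $(1-q_y)E(\eta^*\mid X,Y)=0$ and $(1-q_z)E(\epsilon^*\mid X,Z)=0$.

(b) Suppose that $\liminf N_0/N_*>0$ and $\liminf N_*V>0$. For any estimator $\check I$ satisfying (2.1),
$$
\check I+\hat A-I=L+A+o_p(N_*^{-1/2}),\qquad (\check I+\hat A-I)/\sqrt V\to_dN(0,1).
$$

(c) If Conditions 2.1 and 2.2 and (2.5) also hold, the sum of squares $\hat V$ of the estimated individual contributions to $L+A$ satisfies $\hat V/V\to_p1$. Hence $\hat I+\hat A\pm z_{\alpha/2}\hat V^{1/2}$ is an efficient confidence interval of asymptotic level $1-\alpha$.

The moment assumption here is equivalent to Condition 2.1 of Guo et al. (2023). Part (b) therefore also improves their own estimator.

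**Example 3.1.** Let the small cohort be part of the large one, so that $q_y=1$. Then $\psi=E(\epsilon^*\mid X,Z)$ and $\operatorname{var}(A)=(N_y^{-1}-N_z^{-1})E\psi^2$. Suppose that the residuals are bivariate normal with correlation $r$ and independent of $X$, that $B_z>0$, and that $N_y/N_z\to0$. Then $V/\sigma^2\to1-r^2$, so the gain can be arbitrarily large.

## 4. Estimation for genetic correlation

Let $\hat B_y$ be the average over rotations of $2\mathbb P_y\{(Y-\bar m)\bar m^c\}+\|\bar m^c\|^2$, and put
$$
L_y=\frac2{N_y}\sum_{i\in\mathcal D_y}\{Y_i-m(X_i)\}\{m(X_i)-EY\}+\frac1N\sum_{i\in\mathcal D}\big[\{m(X_i)-EY\}^2-B_y\big].
$$
Define $\hat B_z$ and $L_z$ likewise. Let $\hat\rho=\hat I/(\hat B_y\hat B_z)^{1/2}$ if $\hat B_y,\hat B_z>0$, and $\hat\rho=0$ otherwise. Write $R_\rho=R+|\rho|(\delta_y^2+\delta_z^2)$.

**Theorem 4.1.** (a) Suppose that Conditions 2.1 and 2.2 hold, $\delta_y+\delta_z\to0$, and $B_y,B_z$ are bounded away from zero. Then
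$$
\hat\rho-\rho=\frac{L}{\sqrt{B_yB_z}}-\frac{\rho L_y}{2B_y}-\frac{\rho L_z}{2B_z}+O_p(R_\rho)+o_p(N_*^{-1/2}).
$$

(b) Let $\rho_0\in[-1,1]$ and $j_y,j_z\ge1$. There is a finite family $\mathcal P$ of laws with binary traits and profiles $(a_j),(b_j)$, on which $B_y,B_z\ge1/64$ and $|\rho-\rho_0|\le CR_{\rho_0}$, such that every estimator $\check\rho$ satisfies
$$
\max_{P\in\mathcal P}\Pr(|\check\rho-\rho|\ge cR_{\rho_0})\ge2/5.
$$

Inference at $\rho=0$ thus needs only the rate condition (2.5). For $\rho$ bounded away from zero, both learning rates must reach $N_*^{-1/4}$, a threshold set by the smaller cohort alone.

## 5. Conclusions and discussions

The quantity $R$ determines when genetic covariance can be estimated at the root-$N_*$ rate from two cohorts with given approximation profiles. A large cohort for one trait can replace a good learner for either trait. Overlap does not affect this rate, but it does affect the efficient variance.

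The results have limits. Optimality is in the worst case over classes with given profiles; for special classes such as Hölder balls, higher-order methods (Robins et al., 2008) can do better. The library may be exponentially large, and no claim of computational efficiency is made. Theorem 3.1 concerns a fixed law. The generalized parameters with nonlinear link functions in Guo et al. (2023) are not treated.

## Appendix

*Notation.* The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the proofs of Theorems 2.1 and 2.2. We work with one rotation and write $u=m-\tilde m$ and $v=h-\tilde h$.

A *test* is a function $g$ together with a weight $\omega$ and statistics $T^y,T^z$. Each pair $(j,g)$ of Step 1 is a test with $\omega=12\cdot2^{j/2}\|g\|_+$. For each genotype $x$ in $\mathcal D_3$ we add the test $g$ defined by $\langle w,g\rangle=w(x)$, with $\omega=\sqrt n$ and $T^y=T^z=0$. Then (2.3) says that $|\langle w,g\rangle-T^y|\le2\omega/\sqrt{n_y}$ for all tests. The weights are the same for both traits.

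*Proof of Theorem 2.1.* We begin with two lemmas.

**Lemma A.1.** With probability at least $1-16/N_*$, every test satisfies
$$
|\langle m,g\rangle-T^y|\le\omega/\sqrt{n_y},\qquad |\langle h,g\rangle-T^z|\le\omega/\sqrt{n_z}, \tag{A1}
$$
and every pair $(j,g)$ of Step 1 satisfies
$$
\|g\|_+\le\|g\|+9\sqrt{2^j/n}. \tag{A2}
$$

*Proof.* For the added tests, (A1) follows from $|m|,|h|\le1$. For the others, condition on $\mathcal D_1$ and on the unordered genotypes in $\mathcal D_2\cup\mathcal D_3$. The library is then fixed, and the $2n$ genotypes are assigned to individuals by a uniform permutation. Fix $(j,g)$ with $\|g\|_+>0$. Put $t=9\cdot2^j$ and $\lambda=\|g\|_+\sqrt{2^j/n_y}$, and let $\mu$ be the average of $mg$ over the $2n$ genotypes.

Let $W$ have the law of $[Yg(X)]_\tau$ when $X$ is drawn uniformly from these genotypes. Then $EW^2\le\|g\|_+^2$. Since $(|w|-\tau)_+\le w^2/(4\tau)$, we also have $|EW-\mu|\le\lambda/4$.

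The moment generating function of $n_yT^y$ is the average, over subsets of $n_y$ genotypes, of the product of their conditional moment generating functions. By Maclaurin's inequality, it is at most that of a sum of $n_y$ independent copies of $W$. Bernstein's inequality therefore applies. With probability at least $1-2e^{-t}$,
$$
|T^y-EW|\le\|g\|_+\sqrt{2t/n_y}+\tau t/(3n_y)=(\sqrt{18}+3)\lambda .
$$

The random half $\mathcal D_3$ can be generated by pairing the genotypes at random and choosing one from each pair with a fair coin. For any fixed $f$, Hoeffding's inequality gives $|\mathbb P_3f-\bar f|\le\|f\|_+\sqrt{2t/n}$ with probability at least $1-2e^{-t}$, where $\bar f$ is the average over the $2n$ genotypes.

Taking $f=mg$ proves the first part of (A1), because $2\sqrt{18}+3+1/4<12$. The second part is the same. Taking $f=g^2$, with $|g|\le2$, gives $\|g\|_+^2\le\|g\|^2+9\|g\|_+\sqrt{2^j/n}$, which implies (A2).

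There are at most $\exp(8\cdot2^j)$ pairs at level $j$. The total failure probability is at most $10\sum_{j\ge j_0}\exp(-2^j)\le16/N_*$. ∎

Let $\Omega_1$ be this event, and let $\Omega$ be the intersection of the corresponding events over the three rotations. Let $m_j\in F_j$ attain $\hat a_j=\min_{f\in F_j}\|m-f\|_+$. Put
$$
k=\max(j_y,j_0),\qquad l=\max(j_z,j_0),\qquad \Delta_y=\hat a_k+\sqrt{2^k/n_y},
$$
and define $\Delta_z$ similarly from $h$ and $l$. Both $k$ and $l$ lie in the range of Step 1, and
$$
E\Delta_y^2\le8\cdot2^k/N_y\le C(\delta_y^2+\log N_*/N_y). \tag{A3}
$$

**Lemma A.2.** On $\Omega_1$ the following statements hold, as do their analogues for $Z$.

(i) $|\langle u,g\rangle|\le3\omega/\sqrt{n_y}$ for every test.

(ii) $\|u\|+\|m-\bar m\|\le C\Delta_y$.

(iii) On $\mathcal D_3$, the function $m_k-\tilde m$ is a linear combination $\sum_r\theta_rg_r$ of tests with $\sum_r|\theta_r|\omega_r\le C\sqrt{n_y}\,\Delta_y^2$.

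*Proof.* By (A1), $m\in C_y$, and (i) follows. Comparing $(\hat\jmath,\bar m)$ with $(k,m_k)$ in Step 2 and using $\|\cdot\|\le\sqrt2\|\cdot\|_+$, we get
$$
\|\tilde m-\bar m\|+\sqrt{2^{\hat\jmath}/n_y}\le\sqrt2\,\Delta_y .
$$
Hence $g=m_k-\bar m$ is a test at level $k'=\max(k,\hat\jmath)$, with $\sqrt{2^{k'}/n_y}\le\sqrt2\Delta_y$ and $\|g-u\|\le2\sqrt2\Delta_y$. By (i) and (A2),
$$
\|g\|^2=\langle u,g\rangle+\langle g-u,g\rangle\le C(\|g\|+\Delta_y)\Delta_y .
$$
So $\|g\|\le C\Delta_y$, which proves (ii). By (A2) again, the weight of $g$ is at most $C\sqrt{n_y}\Delta_y^2$.

It remains to represent $\tilde m-\bar m$. The Karush–Kuhn–Tucker conditions for projection on a polytope give $\tilde m-\bar m=\sum_r\theta_rg_r$, where
$$
\theta_r(T_r^y-\langle\tilde m,g_r\rangle)=2|\theta_r|\omega_r/\sqrt{n_y}.
$$
With (A1), this yields $\theta_r\langle u,g_r\rangle\ge|\theta_r|\omega_r/\sqrt{n_y}$. Summing over $r$,
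$$
\sum_r|\theta_r|\omega_r\le\sqrt{n_y}\,\langle u,\tilde m-\bar m\rangle\le C\sqrt{n_y}\,\Delta_y^2 .
$$
This proves (iii). ∎

We now bound the bias. By symmetry assume $j_y\le j_z$, so that $k\le l$, and write
$$
u=(m_k-\tilde m)+\sum_{j=k}^{l-1}(m_{j+1}-m_j)+(m-m_l).
$$
Each $m_{j+1}-m_j$ is a test at level $j+1$ with $\|m_{j+1}-m_j\|_+\le2\hat a_j$. Apply (iii) to the first term, (i) for $v$ to all the resulting tests, and the Cauchy–Schwarz inequality with (ii) to the last term. On $\Omega_1$,
$$
|\langle u,v\rangle|\le C\Big(\sqrt{n_y/n_z}\,\Delta_y^2+\sum_{j=k}^{l-1}\hat a_j\sqrt{2^j/n_z}+\hat a_l\Delta_z\Big).
$$
By Condition 2.2 and (A3),
$$
E\{|\langle u,v\rangle|1_{\Omega_1}\}\le C\Big(\frac{2^k}{\sqrt{N_yN_z}}+\sum_{j=k}^{l}a_j\sqrt{2^j/N_z}\Big). \tag{A4}
$$

We compare the right side with $R$. If $k=j_0$, the first term is at most $2\log N_*/N_*$. Otherwise $k=j_y$, and it is twice the term $j=k-1$ of $R$.

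If $l=k$, the sum in (A4) is at most the first term, since $a_k\le\sqrt{2^k/N_y}$. If $l>k$, then $l=J$. The summands with $j<l$ are then terms of $R$, and the last summand is at most $\sqrt2$ times the preceding one.

The constant function $1$ is a test at level $j_0$, so (i) gives $|\langle u,1\rangle\langle v,1\rangle|\le C\log N_*/N_*$. We conclude that
$$
E\{|\langle u^c,v^c\rangle|1_{\Omega_1}\}\le C(R+\log N_*/N_*). \tag{A5}
$$

Next we bound the sampling error. Let $\mathcal G$ be generated by the data in $\mathcal D_1\cup\mathcal D_2$ and the unordered genotypes in $\mathcal D_3$. The event $\Omega_1$ and the four fitted functions are $\mathcal G$-measurable. Given $\mathcal G$, the genotypes in $\mathcal D_{3y}$ are a simple random sample of those in $\mathcal D_3$. So any $\mathcal G$-measurable function $W(x,y)$ satisfies
$$
E(\mathbb P_yW\mid\mathcal G)=\mathbb P_3E(W\mid X),\qquad \operatorname{var}(\mathbb P_yW\mid\mathcal G)\le n_y^{-1}\mathbb P_3E(W^2\mid X), \tag{A6}
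$$
where $E(\cdot\mid X)$ integrates over $Y$ with the function held fixed. Take
$$
W=(Y-\bar m)\tilde h^c-\epsilon^*=(Y-\bar m)(\tilde h^c-h+EZ)+(m-\bar m)(h-EZ),
$$
and put $S_y=\mathbb P_yW-E(\mathbb P_yW\mid\mathcal G)$. Condition 2.1 and (ii) give, on $\Omega_1$,
$$
\mathbb P_3E(W^2\mid X)\le C\{\Delta_y^2+\Delta_z^2+(\mathbb P_3h-EZ)^2\}. \tag{A7}
$$
Define $S_z$ symmetrically. Expanding (2.4) gives the identity
$$
I_n-I=\mathbb P_y\epsilon^*+\mathbb P_z\eta^*+\mathbb P_3\xi^*+S_y+S_z-\langle u^c,v^c\rangle-(\mathbb P_3m-EY)(\mathbb P_3h-EZ). \tag{A8}
$$
The last product has expected absolute value at most $1/n$. By (A3), (A6) and (A7),
$$
E\{(|S_y|+|S_z|)1_{\Omega_1}\}\le C\{(\delta_y+\delta_z)N_*^{-1/2}+\log N_*/N_*\}.
$$
The first three terms of (A8) average to $L$ over the rotations. Together with (A5), this proves the main inequality. The risk bound follows from $E|L|\le CN_*^{-1/2}$, $|I|\le1$ and $\delta_y,\delta_z\le\sqrt2$. ∎

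*Proof of Theorem 2.2.* We use the standard chi-square comparison of one law with a mixture. Mixtures over orthogonal functions are also used by Hu and Simchi-Levi (2026); here one is placed at every level.

Assume $j_y\le j_z=J$ and $J\ge1$, since $R=0$ when $J=0$. Put $c_0=1/20$ and $\bar a_J=0$. For $0\le j<J$ let
$$
\bar a_j=\min(a_j,\delta_y/\sqrt2),\qquad \alpha_j=c_0(\bar a_j-\bar a_{j+1}),\qquad \beta_j=c_0\sqrt{2^j/N_z}.
$$
For $j<j_y$ we have $\bar a_j=\delta_y/\sqrt2$, and for $j\ge j_y$ we have $a_j\le\delta_y$. It follows that $\alpha_j=0$ for $j<j_y-1$, and that
$$
\alpha_j/c_0\le\min\{a_j,\sqrt{2^j/N_y}\}\le\sqrt2\,\bar a_j .
$$
Also $\sqrt{2^j/N_z}<b_j$ for $j<J$. Summation by parts now gives
$$
c_0^2R\ge\Gamma:=\sum_{j<J}\alpha_j\beta_j\ge c_0^2(1-2^{-1/2})\sum_{j<J}\bar a_j\sqrt{2^j/N_z}\ge c_0^2R/5. \tag{A9}
$$

For each $j<J$, take a new block of $2^j+1$ markers. Let $\chi_j$ be the product of its first marker and an arbitrary subset of the others. There are $2^{2^j}$ choices, and all these products are centred and orthonormal. Put $f=\sum_j\alpha_j\chi_j$ and $g=\sum_j\beta_j\chi_j$. Then
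$$
|f|\le c_0\min(1,\delta_y),\qquad |g|\le\sum_j\beta_j\le4c_0\min(b_{J-1},\delta_z).
$$
Let $\Pr(Y=y,Z=z\mid X)=(1+ym+zh)/4$. The law $P_0$ has $(m,h)=(m_0,h_0)$, and $P_\chi$ has $(m,h)=(m_0+f,h_0+g)$. These laws form $\mathcal P$, and $I(P_\chi)=I(P_0)+\Gamma$.

We check the profiles. For $j\le J$, keep only the terms of index below $j$ in $f$. This gives at most $2^{2^j-1}$ centres, to which we add $m_0$. The uniform error is at most $c_0\bar a_j\le a_j$. For $g$ the corresponding error is at most $4c_0b_{J-1}\le b_j$ when $j<J$. For $j\ge J$ both errors are zero.

Consider the $P_0$-expectation of the product of the likelihood ratios of $P_\chi$ and $P_{\chi'}$ for one individual. If both traits are recorded, it is
$$
1+E\sum_{y,z}\frac{(yf+zg)(yf'+zg')}{4(1+ym_0+zh_0)}\le1+2\sum_j1(\chi_j=\chi_j')(\alpha_j^2+\beta_j^2),
$$
by orthonormality and the independence of numerator and denominator. If only $Y$ is recorded, it is $1+E\{ff'/(1-m_0^2)\}\le1+2\sum_j1(\chi_j=\chi_j')\alpha_j^2$, and similarly for $Z$.

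We have $N_y\alpha_j^2+N_z\beta_j^2\le2c_0^22^j$. The chi-square divergence of the uniform mixture of the sample laws under $P_\chi$ from the sample law under $P_0$ is therefore at most
$$
\prod_j\big\{1+2^{-2^j}(e^{2^j/100}-1)\big\}-1\le\exp\Big\{\sum_{r\ge1}2^{-r}(e^{r/100}-1)\Big\}-1<0.03 .
$$
The total variation distance is below $0.1$. Any estimator thus errs by at least $\Gamma/2$ with probability at least $2/5$ under some member of $\mathcal P$. With (A9), this proves the first claim.

Let $L^0$ be the statistic $L$ computed with the parameters of $P_0$. Under every $P_\chi$ it has mean zero, since $f,g$ are centred and independent of $m_0,h_0$. Each of $\epsilon^*,\eta^*,\xi^*$ differs from its $P_0$ version by at most $C(\delta_y+\delta_z)$. Hence $E(L-L^0)^2\le C(\delta_y+\delta_z)^2/N_*$. Apply the first claim to the estimator $\check I-L^0$, and apply Chebyshev's inequality at level $1/15$ to $L-L^0$. This gives the second claim. ∎

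*Proof of Theorem 2.3.* The following lemma is also used for Theorem 3.1.

**Lemma A.3.** Let $M_i$ equal $N_*$ on $\mathcal D_0$, $N_y$ on $\mathcal D_y\setminus\mathcal D_0$ and $N_z$ on $\mathcal D_z\setminus\mathcal D_0$. Let $s_i$ be independent and centred, with $(M_is_i)^2$ uniformly integrable. Put $U=\sum_iEs_i^2$ and suppose that $\liminf N_*U>0$. Then $\sum_is_i/\sqrt U\to_dN(0,1)$. If also $\sum_i(\hat s_i-s_i)^2=o_p(1/N_*)$, then $\sum_i\hat s_i^2/U\to_p1$.

*Proof.* The weights $N_*/M_i^2$ have sum at most $3$ and maximum at most $1/N_*$. Uniform integrability gives Lindeberg's condition and the weak law $N_*(\sum_is_i^2-U)\to_p0$. The last claim follows from the triangle inequality in $\mathbb R^N$. ∎

For (a), let $s_i$ be the contribution of individual $i$ to $L$. Uniform integrability follows from the fourth moments. By Lemma A.2(ii), (A7) also holds with $\bar h$ in place of $\tilde h$. Hence $\mathbb P_y(\hat\epsilon^*-\epsilon^*)^2=o_p(1)$, and similarly for $\eta^*$. Boundedness of $\bar m,\bar h$ and consistency of $\hat I$ give $\mathbb P_3(\hat\xi^*-\xi^*)^2=o_p(1)$. Lemma A.3 and Theorem 2.1 now prove (a).

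For (b), put $W=(Y-\bar m)\tilde h^c$. This is defined for every individual in $\mathcal D_3$, whether or not $Y_i$ is recorded. On $\Omega_1$ we have $\|\tilde m\|\le C$, and (2.3) gives $|\tilde h^c|\le6$ once $N_y\le N_z$.

By (A6), both $\mathbb P_3W$ and the second term of (2.4) are within $O_p(N_z^{-1/2})$ of their conditional means given $\mathcal G$. Moreover,
$$
E(I_n\mid\mathcal G)=\langle m^c,h^c\rangle-\langle u^c,v^c\rangle=I+o_p(N_y^{-1/2})
$$
by (A5). Therefore
$$
\sqrt{n_y}(I_n-I)=G+o_p(1),\qquad G=\sqrt{n_y}(\mathbb P_y-\mathbb P_3)W .
$$

Condition on $\mathcal G$ and on the unordered pairs $(X_i,Y_i)$ in $\mathcal D_3$. Then $\mathbb P_yW$ is the mean of a simple random sample from a finite population. Let $s^2$ be the variance of that population. Since $\mathbb P_3W^4=O_p(1)$, we have $s=O_p(1)$ and $\hat s-s=o_p(1)$.

By Hájek (1960), a standardized sample mean is asymptotically normal if the sample size and its complement diverge and the standardized population fourth moments are bounded. So for each $\kappa'>0$, on the event $\{s\ge\kappa'\}$, the conditional distribution function of $G/s$ converges uniformly in probability to the standard normal one.

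On $\{s<\kappa'\}$, Chebyshev's inequality bounds the conditional probability of $|G|>\kappa z_{\alpha/2}/2$ by $4\kappa'^2/(\kappa z_{\alpha/2})^2$. Letting $\kappa'\to0$ proves the coverage claim. Taking $\kappa'=\kappa/2$ proves the normal limit. ∎

*Proof of Theorem 3.1.* (a) Conditioning (3.1) on $X$ shows that $E(\phi\mid X)=E(\psi\mid X)=0$. The contributions to $L+A$ of an individual with both traits, with only $Y$, and with only $Z$ are respectively
$$
t_0=\frac{\xi^*}N+\frac{q_y\epsilon^*+q_z\eta^*-(1-q_y)\phi-(1-q_z)\psi}{N_0},\qquad
t_y=\frac{\xi^*}N+\frac{\epsilon^*+\phi}{N_y},\qquad t_z=\frac{\xi^*}N+\frac{\eta^*+\psi}{N_z}.
$$
Equations (3.1) say exactly that $t_y=E(t_0\mid X,Y)$ and $t_z=E(t_0\mid X,Z)$. Direct addition gives
$$
N_0t_0+(N_y-N_0)t_y+(N_z-N_0)t_z=\epsilon^*+\eta^*+\xi^*. \tag{A10}
$$

Along the submodel indexed by $b$, the score $\ell_b$ of the sample sums $b$, $E(b\mid X,Y)$ and $E(b\mid X,Z)$ over the three groups. The derivative of $m$ is $E\{(Y-m)b\mid X\}$, and similarly for $h$. The derivative of $I$ is thus $E\{b(\epsilon^*+\eta^*+\xi^*)\}$, which equals $\operatorname{cov}(L+A,\ell_b)$ by (A10).

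The Cramér–Rao bound $\operatorname{cov}(L+A,\ell_b)^2/\operatorname{var}(\ell_b)$ is at most $\operatorname{var}(L+A)$. It approaches this value as $b\to t_0$ in $L_2$, because then $\ell_b\to L+A$. Furthermore,
$$
\operatorname{cov}(L+A,A)=(1-q_y)E\{(t_y-t_0)\phi\}+(1-q_z)E\{(t_z-t_0)\psi\}=0,
$$
so $V=\sigma^2-\operatorname{var}(A)$.

From (3.2), $\operatorname{var}(A)=0$ if and only if $(1-q_y)\phi=(1-q_z)\psi=0$. In that case (3.1) gives $\phi=q_zE(\eta^*\mid X,Y)$ and $\psi=q_yE(\epsilon^*\mid X,Z)$, and the stated criterion follows. Conversely, under the criterion this pair solves (3.1), so by uniqueness $\operatorname{var}(A)=0$.

(b) Eventually $(1-q_y)(1-q_z)\le1-c$, and constants below may depend on $c$. The solution of (3.1) is continuous in $(q_y,q_z)$ on this compact set. Hence $(\phi,\psi)$ stays in a compact subset of $L_2\times L_2$.

Let $Q$ be the law of the discretized triple, and let $\epsilon_k^*,\eta_k^*,\phi_k,\psi_k$ be computed under $Q$. Since $|Y^{(k)}-Y|\le|Y|$, dominated convergence gives $E\{(Y^{(k)}-Y)^2\mid X\}\to0$ in $L_2$. With martingale convergence, this gives $E(Y^{(k)}\mid X^{(k)})\to m$ in $L_4$. The same holds for $Z$. By Hölder's inequality, $\epsilon_k^*\to\epsilon^*$ and $\eta_k^*\to\eta^*$ in $L_2$.

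By (3.1),
$$
\|\phi_k-\phi\|_2\le\|E(\phi\mid X^{(k)},Y^{(k)})-\phi\|_2+\|\eta_k^*-\eta^*\|_2+(1-q_z)\|\psi_k-\psi\|_2,
$$
and symmetrically for $\psi$. Martingale convergence is uniform on compact sets, so the two inequalities imply $\|\phi_k-\phi\|_2+\|\psi_k-\psi\|_2\to0$.

Let $\hat Q$ be the empirical law and $D=\|\hat Q-Q\|_1$. There are at most $9\cdot2^{5k}$ cells, so $ED\le C(2^{5k}/N_0)^{1/2}$. For any bounded $w$ and any conditioning partition, summing over its cells gives
$$
E_Q|E_{\hat Q}(w\mid\cdot)-E_Q(w\mid\cdot)|\le2\|w\|_\infty D .
$$
In particular, the versions of $\epsilon^*$ and $\eta^*$ under $\hat Q$ and $Q$ differ by at most $C4^kD$ in $L_1(Q)$.

The system (3.1) is also a contraction in the supremum norm, so both solutions are bounded by $C4^k$. Subtracting the two systems gives
$$
\|\hat\phi-\phi_k\|_{L_1(Q)}\le C4^kD+(1-q_z)\|\hat\psi-\psi_k\|_{L_1(Q)},
$$
and symmetrically. It follows that $\|\hat\phi-\phi_k\|_2^2+\|\hat\psi-\psi_k\|_2^2\le C16^kD=o_p(1)$.

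Given $\mathcal D_1$, the contrast (3.2) evaluated on $\mathcal D_3$ at $(\hat\phi-\phi,\hat\psi-\psi)$ has mean zero and variance $o_p(1/N_0)$. Thus $\hat A=A+o_p(N_*^{-1/2})$. Compactness gives the uniform integrability needed in Lemma A.3, which proves (b).

(c) The $L_2$ consistency of $\hat\phi,\hat\psi$ and the bounds on $\hat\epsilon^*,\hat\eta^*,\hat\xi^*$ in the proof of Theorem 2.3(a) give $\sum_i(\hat s_i-s_i)^2=o_p(1/N_*)$ for the contributions to $L+A$. Those bounds did not use fourth moments. Lemma A.3 applies. ∎

*Proof of Theorem 4.1.* (a) Use the identity (A8) with both traits equal to $Y$ and all four fitted functions equal to $\bar m$. The bias is $\|(m-\bar m)^c\|^2\le C\Delta_y^2$ on $\Omega_1$. With (A3), (A6) and (A7), this gives
$$
\hat B_y-B_y=L_y+O_p(\delta_y^2+\log N_*/N_*),
$$
and similarly for $Z$. Now write
$$
\hat\rho-\rho=\frac{\hat I-I}{(\hat B_y\hat B_z)^{1/2}}+\rho\Big\{\Big(\frac{B_yB_z}{\hat B_y\hat B_z}\Big)^{1/2}-1\Big\}.
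$$
By Theorem 2.1, the first term is $L/\sqrt{B_yB_z}+O_p(R)+o_p(N_*^{-1/2})$. By Taylor's formula, the expression in braces is $-L_y/(2B_y)-L_z/(2B_z)+O_p(\delta_y^2+\delta_z^2+\log N_*/N_*)$. This proves (a).

(b) Changing the sign of $Z$ if necessary, assume $\rho_0\ge0$. In the proof of Theorem 2.2 take
$$
m_0=x_1/8,\qquad h_0=\{\rho_0x_1+(1-\rho_0^2)^{1/2}x_2\}/8,
$$
and replace $g$ by $-g$. Every $P_\chi$ then has the same correlation
$$
\rho=\frac{\rho_0-64\Gamma}{\{(1+64Ef^2)(1+64Eg^2)\}^{1/2}}.
$$
Hence $\rho_0-\rho\asymp\Gamma+\rho_0(Ef^2+Eg^2)\le CR_{\rho_0}$. By (A9), the gap is at least $cR$.

Alternatively, take $g=0$ and keep a single term in $f$, at index $j_y-1$, with coefficient $c_0\delta_y/\sqrt2$. This coefficient is at most $a_{j_y-1}$, and there are $2^{2^{j_y-1}}$ alternatives. The profile and chi-square bounds therefore still hold, and the gap is of order $\rho_0\delta_y^2$. The symmetric choice gives a gap of order $\rho_0\delta_z^2$.

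Choose the family with the largest of the three gaps. The total variation bound in the proof of Theorem 2.2 completes the argument. ∎
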